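# Belief polarization with information processing: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccari (2024) states necessary and sufficient conditions for belief polarization between two Bayesian decision-makers who see one binary signal for free and can pay to see a second. This paper derives the characterization from a single observation about likelihood ratios. For priors strictly between zero and one, the original conditions characterize exactly the polarization that preserves the order of beliefs. The original definition also allows beliefs to swap order, and under that definition the original statement is false. The same short argument gives the correct necessary and sufficient conditions, together with the ex-ante probability of polarization, which is always below one half. The original characterization holds unchanged for non-degenerate priors on opposite sides of one half.

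## 1 Introduction

Two people who are handed the same report may read different amounts of it. If the summary points one way and the details point the other, the person who stops at the summary and the person who reads on can revise their opinions in opposite directions. Vaccari (2024) turns this idea into a model with two states and a two-component signal whose second component is costly to process. The main result there, Proposition 3, gives necessary and sufficient conditions for beliefs to polarize, and Proposition 4 gives the probability that they do.

The original argument, which is the only earlier one I know, first derives the willingness to pay for information in eight cases and studies its shape. It then treats polarization through three lemmas and a corollary. This paper replaces that route with one observation. A decision-maker moves against the free component exactly when she pays for the second, the second contradicts the first, and the second is more precise. This identifies who moves up and who moves down. It remains only to check whether the distance between the two beliefs has grown.

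That check shows that the original proposition cannot be proved as printed. Its definition of polarization explicitly admits beliefs that cross and end up further apart, and its proof claims that this never happens. Section 1.1 gives a counterexample. The proposition also needs to exclude the priors zero and one, at which beliefs never move and so never polarize.

For all other priors, I prove the following. The original conditions are necessary and sufficient for *order-preserving* polarization, and one explicit additional case makes them necessary and sufficient for polarization as originally defined (Proposition 1). The probability of polarization is below one half, and no smaller constant bounds it (Proposition 2). The additional case leaves the characterization unchanged when the priors lie on opposite sides of one half. However, it alters the characterization on an open set of priors whenever the costly component is the more precise one (Proposition 3).

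The model, the notation, and the conditions for the order-preserving case are due to Vaccari (2024). Lemmas 2 and 3 of that paper already compare directions of updating, and Lemma 2 below condenses that comparison and applies it to both orderings at once. The order-preserving notion of polarization is the customary one, used by Dixit and Weibull (2007), Jern, Chang, and Kemp (2014), and Danenberg (2025). Baliga, Hanany, and Klibanoff (2013) show that it cannot arise on a finite one-dimensional state space between Bayesians who observe the same signal and agree on its likelihoods. The odds argument used here is the textbook two-state form of that reasoning.

Nimark and Sundaresan (2019) and Novák, Matveenko, and Ravaioli (2024) obtain polarization in models where inattentive agents choose their signal structures. The formula for the value of information in Section 3 is a standard decision-analytic calculation, in the spirit of the testing thresholds of Pauker and Kassirer (1980). None of the proofs below relies on a result from these papers.

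### 1.1 An introductory example

Take the parameters of the opening example in Vaccari (2024). The state is $A$ or $B$, and a correct guess pays $1$. Each of two signal components equals $\alpha$, which favors $A$, or $\beta$, which favors $B$. The first is free and is correct with probability $3/5$. The second costs $1/10$ and is correct with probability $4/5$.

Let decision-makers $i$ and $j$ assign prior probabilities $1/5$ and $1/4$ to $A$. Bayes' rule and Lemma 1 below give the following values.

| | $i$ | $j$ |
|---|---|---|
| Prior | $1/5$ | $1/4$ |
| Belief after first component $\alpha$ | $3/11$ | $1/3$ |
| Willingness to pay after $\alpha$ | $4/55$ | $2/15$ |
| Belief after first component $\beta$ | $1/7$ | $2/11$ |
| Willingness to pay after $\beta$ | $0$ | $0$ |
| Final belief when the signal is $(\alpha,\beta)$ | $3/11$ | $1/9$ |

Because $4/55<1/10<2/15$, only $j$ pays after $\alpha$. When the signal is $(\alpha,\beta)$, the belief of $i$ rises and that of $j$ falls. The distance between them grows from $1/20$ to $16/99$, so they polarize.

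The original conditions require either that $i$ be willing to pay more than $j$ after $\alpha$, or that $j$ be willing to pay more than $i$ after $\beta$. Neither holds here.

## 2 The model

### 2.1 Set-up

The state is $\omega\in\{A,B\}$, and a decision-maker (DM) has prior $p=\Pr(\omega=A)$. A signal $\sigma=(\sigma_1,\sigma_2)\in\{\alpha,\beta\}^2$ has components that are independent conditional on the state, with
$$
P(\sigma_m=\alpha\mid A)=P(\sigma_m=\beta\mid B)=\theta_m\in(1/2,1),\qquad m=1,2.
$$
The DM sees $\sigma_1$, decides whether to pay $c>0$ to see $\sigma_2$, and then guesses the state. A correct guess pays $\Delta U>0$ more than an incorrect one.

Write $p_{\sigma_1}$ and $p_{\sigma_1\sigma_2}$ for her Bayesian posteriors after one and two components. Let $c_{\sigma_1}(p)\ge 0$ be the gain in expected payoff from seeing $\sigma_2$ after $\sigma_1$, that is, her willingness to pay. She pays if and only if $c<c_{\sigma_1}(p)$. Her final belief, $p(\sigma)$, is $p_{\sigma_1\sigma_2}$ if she pays and $p_{\sigma_1}$ otherwise.

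Two DMs, $i$ and $j$, face the same signal realization and differ only in their priors, which satisfy
$$
0<p^i<p^j<1.
$$
Ex-ante probabilities are computed by an observer with any prior in $[0,1]$. All four realizations of $\sigma$ have positive probability for every such observer.

### 2.2 Discussion of the model

Vaccari (2024) calls the components mutually independent. The posteriors computed there are those of conditional independence, which is the assumption made here. The rule that an indifferent DM does not pay follows Definitions 2 and 6 of that paper, which define the sets appearing in its main result.

Nothing is lost by excluding the priors $0$ and $1$. A DM with such a prior never updates, so she never polarizes with anyone. The exclusion is also needed: with the parameters of Section 1.1, the pair $(p^i,p^j)=(2/5,1)$ meets all the original conditions, although $j$ never moves.

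## 3 Incentives for information processing

The willingness to pay has a single formula. It is not needed for Proposition 1, but it makes the conditions there explicit.

**Lemma 1.** *For every prior $p\in[0,1]$,*
$$
c_{\sigma_1}(p)=\Delta U\cdot\max\left\{0,\ \theta_2-\tfrac12-\left|p_{\sigma_1}-\tfrac12\right|\right\}.
$$

*Proof.* Let $q=p_{\sigma_1}$. Without $\sigma_2$, the best guess is correct with probability $\max\{q,1-q\}=\frac12+|q-\frac12|$. Seeing $\sigma_2$ adds two decision rules to the two constant ones: following $\sigma_2$ and contradicting it. These are correct with probabilities $\theta_2$ and $1-\theta_2<\theta_2$. Subtracting the best success probability without $\sigma_2$ from the best with it, and multiplying by $\Delta U$, gives the formula. ∎

## 4 Analysis of belief patterns

### 4.1 Definitions and an intermediate result

**Definition 1.** *Polarization of beliefs* (PB) occurs at $\sigma$ if
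$$
[p^i(\sigma)-p^i]\,[p^j(\sigma)-p^j]<0\quad\text{and}\quad |p^j(\sigma)-p^i(\sigma)|>p^j-p^i.
$$
It is *order-preserving* if $p^i(\sigma)<p^j(\sigma)$, and occurs *through a swap* otherwise.

The displayed conditions are those of Definition 7 in Vaccari (2024). The next sets, also taken from there, record who pays. For $\{k,l\}=\{i,j\}$, let
$$
\mathcal B^{kl}_{\sigma_1}(c)=\{(p^i,p^j): c_{\sigma_1}(p^k)>c\ge c_{\sigma_1}(p^l)\}
$$
be the pairs for which only $k$ pays after $\sigma_1$, and let
$$
\mathcal V^{kl}_{\sigma_1}=\bigcup_{c>0}\mathcal B^{kl}_{\sigma_1}(c)=\{(p^i,p^j): c_{\sigma_1}(p^k)>c_{\sigma_1}(p^l)\}.
$$

**Lemma 2.** *Let $\{k,l\}=\{i,j\}$ and $c>0$. The belief of $k$ falls and that of $l$ rises if and only if $\theta_2>\theta_1$ and either*

- *$\sigma=(\alpha,\beta)$ and only $k$ pays, or*
- *$\sigma=(\beta,\alpha)$ and only $l$ pays.*

*Proof.* Put $r_m=\theta_m/(1-\theta_m)>1$. After $\sigma_1=\alpha$, a DM multiplies her prior odds on $A$ by $r_1$ if she does not pay, by $r_1r_2$ if she pays and sees $\alpha$, and by $r_1/r_2$ if she pays and sees $\beta$. The first two factors exceed one, and the last is below one exactly when $\theta_2>\theta_1$. Hence $k$ falls if and only if she pays, $\sigma_2=\beta$, and $\theta_2>\theta_1$. In that event, $l$ rises if and only if she does not pay. After $\sigma_1=\beta$, the factors are the reciprocals, and the same argument applies with $\alpha$ and $\beta$, rising and falling, and $k$ and $l$ interchanged. ∎

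### 4.2 Belief polarization

The conditions in Proposition 3 of Vaccari (2024) are:

- i) $(p^i,p^j)\in\mathcal V^{ij}_\alpha\cup\mathcal V^{ji}_\beta$;
- ii) $\theta_2>\theta_1$;
- iii) $c<\max\{c_{\sigma_1}(p^i),c_{\sigma_1}(p^j)\}$ for some $\sigma_1$;
- iv) $(p^i,p^j)\in\mathcal B^{ij}_\alpha(c)\cup\mathcal B^{ji}_\beta(c)$.

The original leaves $\sigma_1$ unquantified in iii); I read it as above. It asserts that PB has positive probability for some cost if and only if i) and ii) hold, and at a given cost if and only if ii), iii), and iv) hold.

To account for swaps, define
$$
\mathcal S_\alpha=\{(p^i,p^j): p^i_\alpha-p^j_{\alpha\beta}>p^j-p^i\},\qquad
\mathcal S_\beta=\{(p^i,p^j): p^i_{\beta\alpha}-p^j_{\beta}>p^j-p^i\},
$$
$$
\mathcal P_\alpha(c)=\mathcal B^{ij}_\alpha(c)\cup\big(\mathcal B^{ji}_\alpha(c)\cap\mathcal S_\alpha\big),\qquad
\mathcal P_\beta(c)=\mathcal B^{ji}_\beta(c)\cup\big(\mathcal B^{ij}_\beta(c)\cap\mathcal S_\beta\big).
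$$
The amended versions of i) and iv) are:

- i′) $(p^i,p^j)\in\mathcal V^{ij}_\alpha\cup\mathcal V^{ji}_\beta\cup(\mathcal V^{ji}_\alpha\cap\mathcal S_\alpha)\cup(\mathcal V^{ij}_\beta\cap\mathcal S_\beta)$;
- iv′) $(p^i,p^j)\in\mathcal P_\alpha(c)\cup\mathcal P_\beta(c)$.

**Proposition 1.** *Let $0<p^i<p^j<1$.*

*(a) Order-preserving PB has positive ex-ante probability for some cost if and only if i) and ii) hold. It has positive ex-ante probability at a given cost $c>0$ if and only if ii), iii), and iv) hold.*

*(b) The same two equivalences hold for PB, with or without a swap, when i) and iv) are replaced by i′) and iv′).*

*Condition iii) is redundant in both parts.*

The proof, in Appendix A.1, applies Lemma 2 once to each ordering of the DMs.

Part (b) conflicts with Lemma 4 of Vaccari (2024), which rules out polarization through a swap. The proof of that lemma asserts that
$$
h(p^i,p^j)=\frac{(p^j-p^i)(1-p^i)}{p^i+(p^j-p^i)(1-2p^i)}
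$$
exceeds one whenever $p^j>p^i$. In fact $h$ tends to zero as $p^j\downarrow p^i$, and it equals $4/23$ in the example of Section 1.1.

The next result gives the probability of polarization. For an observer with prior $p$, the realizations $(\alpha,\beta)$ and $(\beta,\alpha)$ have probabilities
$$
\pi_{\alpha\beta}=p\,\theta_1(1-\theta_2)+(1-p)(1-\theta_1)\theta_2,\qquad
\pi_{\beta\alpha}=p\,(1-\theta_1)\theta_2+(1-p)\,\theta_1(1-\theta_2).
$$

**Proposition 2.** *Let $0<p^i<p^j<1$ and $c>0$. If $\theta_2\le\theta_1$, then $\Pr(PB)=0$. If $\theta_2>\theta_1$, then*
$$
\Pr(PB)=\pi_{\alpha\beta}\,\mathbf 1\{(p^i,p^j)\in\mathcal P_\alpha(c)\}+\pi_{\beta\alpha}\,\mathbf 1\{(p^i,p^j)\in\mathcal P_\beta(c)\}
\le\theta_1+\theta_2-2\theta_1\theta_2<\tfrac12 .
$$
*For order-preserving PB, replace $\mathcal P_\alpha(c)$ and $\mathcal P_\beta(c)$ by $\mathcal B^{ij}_\alpha(c)$ and $\mathcal B^{ji}_\beta(c)$. Under either notion, the supremum of the probability over all parameters is $1/2$.*

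This confirms the bound of one half in Proposition 4 of Vaccari (2024). The formula there omits swaps, and it uses products of marginal probabilities in place of $\pi_{\alpha\beta}$ and $\pi_{\beta\alpha}$. Because the components are correlated through the state, each product is too large by $p(1-p)(2\theta_1-1)(2\theta_2-1)$.

### 4.3 When swaps matter

DMs who start out favoring different states are covered by the original conditions. DMs with similar priors need not be.

**Proposition 3.**

*(a) If $0<p^i\le\frac12\le p^j<1$ and $p^i<p^j$, then i′) is equivalent to i), and iv′) is equivalent to iv). For such priors, the original characterization holds as stated.*

*(b) Whenever $\theta_2>\theta_1$, there is a non-empty open set of pairs $(p^i,p^j)$ that violate i) and yet polarize with positive ex-ante probability for some cost.*

## 5 Concluding remarks

In this model, beliefs move in opposite directions exactly when one DM alone processes a component that contradicts and outweighs the free one. If the higher belief is the one that rises, polarization follows at once. If it is the one that falls, polarization requires the beliefs to cross by more than their initial distance. The original conditions describe the first case, and Proposition 1 adds the second.

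The distinction matters for testing the model. Two DMs with nearly equal priors can lie on different sides of the threshold for paying, and their final beliefs can then be far apart in the reverse order. A measure of polarization based on absolute distance counts such pairs, whereas an order-preserving measure does not.

## A Appendix

### A.1 Proof of Proposition 1

Fix $c$ and $\sigma$. Let $G=p^j-p^i>0$ and $G'=p^j(\sigma)-p^i(\sigma)$. PB means that one belief falls, the other rises, and $|G'|>G$.

Suppose that $i$ falls and $j$ rises. Then $G'>G$, so order-preserving PB occurs. By Lemma 2, this case arises exactly when $\theta_2>\theta_1$ and
$$
\sigma=(\alpha,\beta),\ (p^i,p^j)\in\mathcal B^{ij}_\alpha(c),\qquad\text{or}\qquad \sigma=(\beta,\alpha),\ (p^i,p^j)\in\mathcal B^{ji}_\beta(c).\tag{1}
$$

Suppose that $j$ falls and $i$ rises. Then $G'<G$, so PB occurs if and only if $-G'>G$, and it is then a swap. By Lemma 2, $-G'$ equals $p^i_\alpha-p^j_{\alpha\beta}$ if $\sigma_1=\alpha$, and $p^i_{\beta\alpha}-p^j_\beta$ if $\sigma_1=\beta$. The same lemma therefore shows that PB through a swap occurs exactly when $\theta_2>\theta_1$ and
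$$
\sigma=(\alpha,\beta),\ (p^i,p^j)\in\mathcal B^{ji}_\alpha(c)\cap\mathcal S_\alpha,\qquad\text{or}\qquad \sigma=(\beta,\alpha),\ (p^i,p^j)\in\mathcal B^{ij}_\beta(c)\cap\mathcal S_\beta.\tag{2}
$$

Both realizations have positive probability. Each of iv) and iv′) says that someone pays after some $\sigma_1$, and so implies iii). Thus (1) proves (a) at a given cost, and (1) and (2) together prove (b) at a given cost. Taking unions over $c>0$ turns iv) into i) and iv′) into i′), because $\mathcal S_\alpha$ and $\mathcal S_\beta$ do not depend on $c$. ∎

### A.2 Proof of Proposition 2

The formulas are the probabilities of the events in (1) and (2). The bound follows from
$$
\pi_{\alpha\beta}+\pi_{\beta\alpha}=\theta_1+\theta_2-2\theta_1\theta_2=\tfrac12-\tfrac12(2\theta_1-1)(2\theta_2-1).
$$

For the supremum, take $\theta_2>\theta_1$, $p^i=1-\theta_1$, and $p^j=\theta_1$. Then $p^i_\alpha=p^j_\beta=\frac12$, while $p^i_\beta<\frac12<p^j_\alpha$. By Lemma 1, the pair lies in $\mathcal B^{ij}_\alpha(c)\cap\mathcal B^{ji}_\beta(c)$ for $c$ slightly below $\Delta U(\theta_2-\frac12)$. Under either notion, the probability is then $\pi_{\alpha\beta}+\pi_{\beta\alpha}$, which tends to $\frac12$ as $\theta_1\downarrow\frac12$. ∎

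### A.3 Proof of Proposition 3

(a) For $p\in(0,1)$, we have $p_\alpha>p_\beta$ and
$$
\left(p_\alpha-\tfrac12\right)^2-\left(p_\beta-\tfrac12\right)^2=(p_\alpha-p_\beta)(p_\alpha+p_\beta-1).
$$
The last factor is increasing in $p$ and vanishes at $p=\frac12$. Lemma 1 therefore gives $c_\beta(p^j)\ge c_\alpha(p^j)$ and $c_\alpha(p^i)\ge c_\beta(p^i)$.

If the pair lies in $\mathcal B^{ji}_\alpha(c)$, then
$$
c_\beta(p^j)\ge c_\alpha(p^j)>c\ge c_\alpha(p^i)\ge c_\beta(p^i),
$$
so it lies in $\mathcal B^{ji}_\beta(c)$. If it lies in $\mathcal B^{ij}_\beta(c)$, then
$$
c_\alpha(p^i)\ge c_\beta(p^i)>c\ge c_\beta(p^j)\ge c_\alpha(p^j),
$$
so it lies in $\mathcal B^{ij}_\alpha(c)$. Hence iv′) implies iv), and the converse is immediate. Taking unions over $c$ gives the equivalence of i′) and i).

(b) Choose $p$ slightly above the prior at which $p_\alpha=1-\theta_2$, so that
$$
p_\beta<1-\theta_2<p_\alpha<\tfrac12.
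$$
These inequalities persist for all $p^i<p^j$ close enough to $p$. For such pairs, Lemma 1 gives $c_\beta(p^i)=c_\beta(p^j)=0$ and $0<c_\alpha(p^i)<c_\alpha(p^j)$. Thus i) fails and the pair lies in $\mathcal V^{ji}_\alpha$.

As both priors approach $p$, the difference $p^i_\alpha-p^j_{\alpha\beta}$ tends to $p_\alpha-p_{\alpha\beta}>0$, while $p^j-p^i$ tends to zero. Every pair $p^i<p^j$ close enough to $p$ therefore also lies in $\mathcal S_\alpha$ and satisfies i′). Proposition 1(b) completes the proof. ∎

## References

Baliga, S., Hanany, E., & Klibanoff, P. (2013). Polarization and ambiguity. *American Economic Review*, 103(7), 3071–3083.

Danenberg, T. (2025). Bayesian polarization. arXiv:2509.02513.

Dixit, A. K., & Weibull, J. W. (2007). Political polarization. *Proceedings of the National Academy of Sciences*, 104(18), 7351–7356.

Jern, A., Chang, K. K., & Kemp, C. (2014). Belief polarization is not always irrational. *Psychological Review*, 121(2), 206–224.

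Nimark, K. P., & Sundaresan, S. (2019). Inattention and belief polarization. *Journal of Economic Theory*, 180, 203–228.

Novák, V., Matveenko, A., & Ravaioli, S. (2024). The status quo and belief polarization of inattentive agents: Theory and experiment. *American Economic Journal: Microeconomics*, 16(4), 1–39.

Pauker, S. G., & Kassirer, J. P. (1980). The threshold approach to clinical decision making. *New England Journal of Medicine*, 302(20), 1109–1117.

Vaccari, F. (2024). Belief patterns with information processing. arXiv:2411.17597.
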